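# When Dynamic Programming Works in Discounted Stackelberg Games: a Dichotomy for Transition Structures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bucarey, Della Vecchia, Jean-Marie and Ordóñez proposed to solve finite discounted leader–follower games by iterating a dynamic programming operator, whose fixed points are called FPE. We determine the transition structures on which this method is sound. One graph condition, testable in polynomial time, is equivalent to each of the following properties, required for all discount factors: an FPE exists for all rewards; Policy Iteration terminates for all rewards; Value Iteration converges for almost all rewards. A second condition characterizes the structures on which FPE always exist and are optimal stationary commitments.

We then prove a complexity dichotomy. Fix a rational structure and rational discount factors, and let the input copy or omit actions and choose the rewards. If the follower's action never affects the probability of being back in the current state at any later date, an FPE is computable in polynomial time. For every other structure, and all but finitely many discount factors of the follower, existence of an FPE is NP-complete and convergence of either algorithm is PSPACE-hard to decide. On one structure with two states, and with positive discount factors, convergence of Value Iteration is undecidable.

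**Key-words:** Stochastic games, Stackelberg equilibrium, Dynamic programming, Computational complexity

## 1 Introduction

In a Stackelberg stochastic game, a leader announces a mixed action, a follower answers it, and the two actions determine the rewards and the law of the next state. Security patrols are a standard application. It is tempting to solve such games like Markov Decision Processes (MDP), by repeatedly solving a one-shot game in each state.

Bucarey, Della Vecchia, Jean-Marie and Ordóñez [3] developed this approach. They identified several classes of games where it succeeds and gave examples where it fails. In this paper we locate the boundary between the two, and we show how hard the problem becomes once the boundary is crossed.

### 1.1 Problem Statement

In applications, the transitions describe a physical system, while the rewards are estimates that are often revised. We therefore fix the transitions and ask three questions.

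1. Does the operator have a fixed point, and do the algorithms find it, whatever the rewards?
2. Is that fixed point an optimal stationary commitment?
3. When there is no such guarantee, can the good instances be recognized efficiently?

### 1.2 Related bibliography

Solving dynamic Stackelberg games stage by stage goes back to Simaan and Cruz [22] and to Breton, Alj and Haurie [2]. Existence of an FPE is proved in [3] under three conditions on transitions: a single state, control by the leader, or acyclicity. It is also proved there for myopic followers, zero-sum games and team games. The authors ask for more general conditions under which fixed points are optimal commitments.

Kudo and Akimoto [16] analyze the fixed points and propose a different policy iteration. Jeong and Lee [12] bound the error of Stackelberg Q-value iteration with pure commitments, up to a residual term. For Nash and correlated equilibria, failures of Value Iteration were found in [13, 23]. Our second counterexample follows the matching-pennies pattern of [23].

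With one state, an optimal commitment is found by linear programming [4]. In stochastic games it is NP-hard to find [8, 17], and stationary Nash equilibria of turn-based games are PPAD-hard [7]. Predicting the path of a policy iteration for MDPs is PSPACE-complete [10]. These reductions use a growing number of states. Ours use a fixed state space and fixed transition laws.

Asking which game forms are solvable for all payoffs is the viewpoint of Nash-solvability [1]. Our decomposition into strongly connected components is akin to the relevance graphs of Koller and Milch [15]. We borrow the evaluation of a circuit by a parametric linear program from Mehta [18], and the arithmetic encoding of counter machines from Conway [5]. Planar piecewise affine maps are known to simulate Turing machines [14]. That result does not apply directly here, because one coordinate of our map is a contraction in its own variable.

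### 1.3 Contribution

We attach an *influence graph* to the transitions (Section 2). Theorem 1 answers the first question by a condition on its cycles. Theorem 2 answers the second by a condition on its paths (Section 3).

Theorem 3 is the dichotomy (Section 4). When actions may be copied or omitted, every fixed rational structure is either tractable or, outside a finite set of follower discount factors, hard in three ways. Theorem 4 shows that convergence of Value Iteration is undecidable already with two states (Section 5).

### 1.4 Notation and definitions

A *structure* $\Gamma$ consists of a finite set of states $\mathcal S$, finite action sets $\mathcal A_s$ and $\mathcal B_s$, and transition laws $Q_s^{ab}$, written as row vectors. A *game on* $\Gamma$ adds rewards $r_i^{ab}(s)$ and discount factors $\beta_i\in[0,1)$ for the leader $i=A$ (she) and the follower $i=B$ (he). Her actions are *rows* and his are *columns*. A *leader state* is a state with $|\mathcal A_s|\ge2$. The indicator vector of state $z$ is $e_z$.

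**Operators.** Given value functions $v=(v_A,v_B)$, the *stage game* at $s$ has payoffs
$$q_i^{ab}=r_i^{ab}(s)+\beta_iQ_s^{ab}v_i .$$
Let $X(b)$ be the polytope of mixed rows $f$ to which $b$ is a best response. An *optimal pair* $(f,b)$ maximizes $q_A^{fb}$ subject to $f\in X(b)$. Optimal pairs depend only on $q_A$ up to an additive constant, and on the follower's *comparisons* $q_B^{ab}-q_B^{ab'}$.

Among optimal pairs we *select* the largest $b$ in a fixed order, then the lexicographically largest $f$. This $f$ is a vertex of $X(b)$. The payoffs of the selected pair define $(Tv)(s)$.

A *stationary pair* $(f,g)$ has a mixed row and a pure column in each state. Its stage payoffs define the operator $T^{fg}$, whose unique fixed point is the value $V^{fg}$.

**Definition 1.** A stationary pair is a *Fixed Point Equilibrium* (FPE) if it is an optimal pair in every stage game for $v=V^{fg}$. It is a *Stationary Strong Stackelberg Equilibrium* (SSSE) if $g$ is optimal in the follower's MDP against $f$, and no other stationary pair with that property gives the leader more from any state.

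These are the definitions of [3], without the final choice among responses that are equivalent for both players. A fixed point of $T$ is the value of an FPE.

**Algorithms.** Value Iteration (VI) sets $v^{n+1}=Tv^n$. Policy Iteration (PI) sets $v^{n+1}=V^{fg}$, where $(f,g)$ is selected at $v^n$. PI *terminates* if $v^{n+1}=v^n$ for some $n$, and then $Tv^n=v^n$. Both start from $0$ unless stated otherwise.

We use two facts on finite MDPs [20, Ch. 6]. A stationary policy is optimal if and only if it is greedy for its own value. The values produced by policy iteration are nondecreasing, hence eventually constant.

## 2 The Influence Graph

### 2.1 Definition of the graph

A *profile* $\pi$ picks one pure pair in each state. Let $P$ be its transition matrix and $G=(I-\beta P)^{-1}$, viewed as a rational function of $\beta$. We write $G_i$ for its value at $\beta_i$. A *difference at* $s$ is a vector $d=Q_s^{ab}-Q_s^{a'b'}$. It is a *follower difference* if $a=a'$.

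**Definition 2.** The *influence graph* of $\pi$ has an arc $s\to z$ if $dP^ke_z\ne0$ for some difference $d$ at $s$ and some $k\ge0$. We call $d$ a *witness*. The arc is a *follower arc* if some follower difference is a witness. Loops are allowed. A strongly connected component is *critical* if it contains a leader state and both ends of a follower arc.

An arc says that the decision at $s$ changes the probability of being at $z$ at some later date. Equivalently, $dGe_z$ is a nonzero rational function. By the Cayley–Hamilton theorem it suffices to test $k<|\mathcal S|$, so the graph is computable in polynomial time.

### 2.2 Properties of the graph

Call $U\subset\mathcal S$ *closed* if no arc leaves it. For a game $\mathcal G$, let $\mathcal G_U$ be the game in which each state outside $U$ keeps only the pair of $\pi$, with zero rewards. Put
$$N_U=\operatorname{span}\{P^ke_z: z\notin U,\ k\ge0\}.$$
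We say that $v$ and $v'$ are *$U$-equivalent* if $v_i-v_i'\in N_U$ for both players.

**Lemma 1.** Let $U$ be closed.

a) For $U$-equivalent $v$ and $v'$, the stage games at each $s\in U$ differ by one constant per player.

b) If stationary pairs of $\mathcal G$ and $\mathcal G_U$ agree on $U$, their operators send $U$-equivalent arguments to $U$-equivalent images, and their values are $U$-equivalent.

c) Run from the same start in $\mathcal G$ and $\mathcal G_U$, VI selects the same pairs on $U$ and has $U$-equivalent iterates. So does PI.

*Proof.* Every difference at a state of $U$ annihilates $N_U$, which gives a).

For b), the two images differ by $\beta_iP(v_i-v_i')$ plus a vector that vanishes on $U$. Both terms belong to $N_U$. Iterating from $0$ gives the statement on values.

Statement c) follows by induction. □

We next compare profiles. Changing the pair at $y$ replaces $P$ by $P+e_y\delta$, where $\delta$ is a difference at $y$. The new resolvent $G'$ satisfies
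$$dG'e_z=dGe_z+\beta\,\frac{(dGe_y)(\delta Ge_z)}{1-\beta\,\delta Ge_y}. \tag{1}$$
Every arc leaving $y$ has a witness of this form $\delta=Q_y^{ab}-P_y$, since these vectors span the differences at $y$.

Let $h(z)$ be the expectation of $\beta^t$, where $t\ge0$ is the hitting time of $y$ from $z$. Then
$$Ge_y=\frac{h}{1-\beta P_yh}. \tag{2}$$
As $h$ does not depend on $P_y$, changing the pair at $y$ multiplies $Ge_y$ by a positive number.

**Lemma 2.** a) Suppose that, under some profile, a walk from $s$ to $z$ starts with a follower arc. Then $s\to z$ is a follower arc under some profile. The case $z=s$ is included.

b) Suppose that some profile has a critical component. Then some profile satisfies one of the following:

- **(I)** There is a follower loop at a leader state.
- **(II)** There are a leader state $y$ and a non-leader state $z$ such that $y\to z$ is witnessed by changing only the profile's row at $y$, and $z\to y$ by changing its column at $z$.

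*Proof.* a) Take a profile and such a walk $s_0\to\dots\to s_\ell$ with $\ell$ minimal. Let $d_0,\dots,d_{\ell-1}$ be witnesses, with $d_0$ a follower difference. Suppose $\ell\ge2$ and put $y=s_{\ell-1}$. By minimality, $d_jGe_y=0$ for $j<\ell-2$, and $d_{\ell-2}Ge_z=0$.

Change the pair at $y$ along a witness of $y\to z$. By (1), the first $\ell-2$ arcs keep their witnesses, and $d_{\ell-2}$ now witnesses $s_{\ell-2}\to z$. This contradicts minimality.

b) If, under some profile, a follower arc leaves a leader state and lies on a cycle, then a) gives (I). Assume that this never happens.

A critical component then contains both kinds of states, leader and non-leader, so some cycle does too. Take a profile and such a cycle of minimal length $\ell$, and suppose $\ell\ge3$. One kind occurs at least twice. Choose $y$ of that kind whose successor $z$ is of the other kind, and write the cycle as
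$$y\to s_1=z\to\dots\to s_{\ell-1}\to y.$$
By minimality there is no arc $s_j\to y$ with $j<\ell-1$, and no arc $s_{\ell-1}\to z$.

Change the pair at $y$ along a witness of $y\to z$. By (1), the arcs from $s_1$ to $s_{\ell-1}$ persist and $s_{\ell-1}\to z$ appears. This is a shorter cycle with both kinds, a contradiction.

Hence $\ell=2$. By our assumption $y\to z$ is not a follower arc, so $Q_y^{ab}Ge_z$ does not depend on $b$. This gives (II). □

## 3 Existence and Convergence Results

**Theorem 1.** For every structure $\Gamma$ and every profile $\pi$, the following are equivalent:

i/ the influence graph of $\pi$ has no critical component;

ii/ every game on $\Gamma$ has an FPE;

iii/ PI terminates in every game on $\Gamma$;

iv/ for all discount factors, VI converges for Lebesgue-almost all rewards.

If these conditions hold, then iii/ and iv/ hold from every start, and the limit is the value of an FPE.

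If they fail, then for all $\beta_A,\beta_B$ outside a finite set there is a nonempty open set of rewards for which no FPE exists and neither algorithm converges from any start.

In particular, i/ does not depend on $\pi$. It covers the three conditions on transitions in [3], which give respectively no arcs, no follower arcs and no cycles.

It also covers recurrent games where the follower affects the transitions. For instance, suppose that play runs through a fixed sequence of layers of states and then restarts from a fixed distribution. Then all arcs point to later layers.

In contrast, the attacker in the surveillance game of [3, §5] chooses between waiting and ending the game. This creates a follower loop at every leader state to which play can return.

### 3.1 Sufficiency

Assume i/. Add the components one at a time to obtain a chain of closed sets from $\emptyset$ to $\mathcal S$. We argue by induction along this chain, the game $\mathcal G_\emptyset$ being trivial. A step goes from $D$ to $U=D\cup C$, where the component $C$ has one of two types.

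- **Type 1:** no follower arc has both ends in $C$. Then the follower differences at states of $C$ annihilate $N_D$.
- **Type 2:** $C$ has no leader state.

**Policy Iteration.** Suppose that the iterates in $\mathcal G_D$ are eventually constant. By Lemma 1, the pairs selected on $D$ in $\mathcal G_U$ are eventually constant.

The follower's comparisons on $C$ are also eventually constant. For Type 1, they equal those computed from the iterates in $\mathcal G_D$. For Type 2, he eventually runs policy iteration in a finite MDP, so his values become constant.

From then on, the polytopes $X(b)$ on $C$ are fixed. The leader runs policy iteration in the finite MDP whose actions on $C$ are the pairs $(f,b)$ with $f$ a vertex of $X(b)$. Her values become constant, and then so do the selected pairs and the follower's values. This proves iii/ from every start, and hence ii/.

**Generic rewards.** A semialgebraic map on $\mathbb R^k$ is continuous outside a semialgebraic set of dimension less than $k$, and semialgebraic maps do not increase dimension [9, Ch. 3–4].

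Let $q$ be a table of stage games, one per state, and let $w(q)$ be the payoffs of the selected pairs. The selection is semialgebraic. So is the map from $q$ to the reward table
$$r_i^{ab}(s)=q_i^{ab}(s)-\beta_iQ_s^{ab}w_i(q).$$
The tables $q$ at which the selection is discontinuous therefore have an image of measure zero.

Take rewards outside this image and a fixed point $v^*$ of $T$, which exists by iii/. The stage games of $v^*$ are mapped to these rewards, so the selection is continuous at them. By Lemma 1, the same pairs give a fixed point $v^U$ in each $\mathcal G_U$, with the same stage games on $U$ up to constants.

**Value Iteration.** Suppose that VI converges to $v^D$ in $\mathcal G_D$. Let $v^n$ be the iterates in $\mathcal G_U$, which are bounded. By Lemma 1 and continuity, the pairs selected on $D$ converge to those of $v^U$. Hence, for $s\notin C$ and both players,
$$|v_i^{n+1}(s)-v_i^U(s)|\le\beta_i\|v_i^n-v_i^U\|_\infty+o(1). \tag{3}$$
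If (3) also holds on $C$ for player $i$, then $v_i^n\to v_i^U$.

The follower's comparisons on $C$ converge to those of $v^U$. For Type 1 this follows from the convergence in $\mathcal G_D$. For Type 2, his update on $C$ is a maximum over columns, so (3) holds for him.

Now take $s\in C$. Replacing $v_A^n$ by $v_A^U$ changes the leader's optimal stage payoff by at most $\beta_A\|v_A^n-v_A^U\|_\infty$. After this replacement, that payoff tends to $v_A^U(s)$ by continuity of the selection. So (3) holds for the leader and $v_A^n\to v_A^U$.

The selected pairs then converge on $C$ as well, which gives (3) for the follower. This proves iv/ from every start. □

### 3.2 Necessity

Since $T$ is discontinuous, a limit of VI need not be a fixed point. We therefore exclude a larger class of pairs. A stationary pair with value $v$ is a *weak FPE* if, in every stage game for $v$:

- $g(s)$ is a best response to $f(s)$;
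- $v_A(s)\ge q_A^{ab}$ whenever $b$ is the unique best response to the pure row $a$.

Every FPE is a weak FPE. Both conditions pass to limits, because being a unique best response is an open condition. By compactness, the rewards that admit a weak FPE form a closed set. If VI or PI converges, a limit point of the selected pairs is a weak FPE.

It thus suffices to find one reward table with no weak FPE. Take the profile of Lemma 2 b), and discount factors at which the relevant functions $\beta\, dGe_z$ do not vanish. This excludes finitely many values.

**Banned actions.** To *ban* an action is to give its user the reward $-M$. Outside the states named in (I) or (II), we ban all actions except those of the profile. Unspecified rewards are zero.

In both constructions below, a weak FPE uses no banned action once $M$ is large. The follower's value is optimal against $f$, and he can always avoid $-M$, so his value is bounded independently of $M$. His entries $-M$ are thus strictly worse than his other entries.

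Each leader state then has an unbanned row with a unique best response. Looking at a state that minimizes $v_A$ shows that $v_A$ is bounded independently of $M$ too. Finally, wherever rows are banned, only one column is unbanned. The second condition of a weak FPE then excludes the banned rows.

**Case (I).** Let $Q_s^{ab_1}-Q_s^{ab_2}$ witness the loop. Ban the other columns at $s$ and use the following rewards $(r_A,r_B)$.

| | $b_1$ | $b_2$ |
|---|---|---|
| row $a$ | $(-1,\,1)$ | $(1,\,1)$ |
| every other row | $(0,\,-1)$ | $(0,\,-M)$ |

Consider a weak FPE, and put $x=v_A(s)$ and $y=v_B(s)$. Rewards are earned only at $s$, so $v_i=v_i(s)h_i$, where $h_i$ is the vector of (2) for $s$ and $\beta_i$. Each stage payoff is therefore $r_i+p_iv_i(s)$, where $p_i\in[0,\beta_i]$ depends on the entry. By the loop condition we may assume $p_B^{ab_1}>p_B^{ab_2}$.

The unique best response to a row other than $a$ is $b_1$. Hence $x\ge0$.

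Suppose $g(s)=b_1$. Then $x\ge0$ forces $f(a)=0$, so $x=0$ and $y<0$. Now $b_2$ is the unique best response to $a$, and it pays the leader $1>x$. This is a contradiction.

Suppose $g(s)=b_2$. Then $y\le0$, since otherwise $b_1$ is strictly better in every row.

- If $y=0$, then $b_2$ is a best response only when $f(a)=1$.
- If $y<0$, then $b_2$ is the unique best response to $a$, so $x\ge1+p_A^{ab_2}x$ and $x>0$. The other rows pay less than $x$, so again $f(a)=1$.

In both cases $y=1+p_B^{ab_2}y$, so $y>0$. This is a contradiction.

**Case (II).** At $y$, allow the profile's column, its row $a$, and the witnessing row $a'$. At $z$, allow the profile's column $b$ and the witnessing column $b'$. Ban the rest. Give rewards $(-1,R_B)$ to $a'$ and $(R_A,1)$ to $b'$.

In a weak FPE each player is optimal in an MDP with one binary decision. Consider the one-step gain from the primed action, evaluated at the value of the unprimed one. If it is nonzero, its sign determines the unique optimal action.

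Against $b$, the leader's gain is $-1$. Against $b'$, her value under $a$ is a positive multiple of $R_AG_Ae_z$, by (2). Since $y\to z$ is witnessed by $a'$, we can choose $R_A$ so that her gain is $+1$. In the same way, the follower's gain is $+1$ against $a$, and we choose $R_B$ so that it is $-1$ against $a'$.

The follower's strategy is pure. So the leader plays $a'$ exactly when he plays $b'$, and he plays $b'$ exactly when she plays $a$. There is no weak FPE, and Theorem 1 is proved. □

### 3.3 Coincidence of FPE and SSSE

**Theorem 2.** For every structure $\Gamma$ and every profile, the following are equivalent:

i/ no walk that starts with a follower arc ends at a leader state;

ii/ every game on $\Gamma$ has an FPE, and all its FPE are SSSE.

Under these conditions the FPE and the SSSE are the same pairs.

*Proof.* Assume i/. Let $D$ be the smallest closed set containing the heads of all follower arcs. It has no leader state, and every follower difference annihilates $N_D$.

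Fix $f$ and apply the induction of Lemma 1 c) to the follower's own value iteration against $f$. His optimal value differs from his optimal value in $\mathcal G_D$ by an element of $N_D$. So the polytopes $X(b)$ computed at his optimal value do not depend on $f$.

The pairs in which $g$ is optimal against $f$ are therefore the stationary policies of one MDP for the leader, with actions $(f,b)$, $f\in X(b)$. Restricting to vertices shows that this MDP has an optimal policy. The SSSE are its optimal policies, and the FPE are its policies that are greedy for their own value. These two sets are equal.

Assume now that i/ fails. By Theorem 1 we may suppose that no profile has a critical component. Lemma 2 a) gives a profile with a follower arc $s\to y$, where $y\neq s$ is a leader state.

We can arrange that the witness is $d=Q_s^{ab'}-Q_s^{ab}$, with $(a,b)$ the profile's pair at $s$. If $s$ has one row, this is a choice of witness. Otherwise $dGe_s=0$, so by (1) we may change the pair at $s$ without changing $dGe_y$.

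Choose $\beta_B$ with $\beta_BdG_Be_y\ne0$. Ban all actions except those of the profile, the column $b'$ at $s$, and one more row $a'$ at $y$. Give rewards $(1,-1)$ to $b'$ and $(-(1-\beta_A)/2,\,R)$ to $a'$. The profile is then an FPE with value $0$.

By (2), we can choose $R$ so that the follower strictly prefers $b'$ when the leader commits to $a'$. That commitment earns her at least $1/2$ from $s$. So this FPE is not an SSSE. □

## 4 The Complexity Dichotomy

A game is *built on* $\Gamma$ if it has the same states and each of its actions is a copy of an action of $\Gamma$, with the same transition laws. An action may be copied several times or omitted. The rewards are arbitrary rationals written in binary.

**Definition 3.** $\Gamma$ is *neutral* if no profile has a follower loop.

This holds if and only if no follower arc lies on a cycle under one given profile. To see it, use Lemma 2 a), and apply Theorem 1 to $\Gamma$ with every row doubled.

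**Theorem 3.** Fix a structure $\Gamma$ with rational probabilities, and rational discount factors. Consider as inputs the games built on $\Gamma$.

a) If $\Gamma$ is neutral, an FPE always exists and is computable in polynomial time, and PI always terminates.

b) If $\Gamma$ is not neutral, there is a finite set $E$, depending only on $\Gamma$, such that for every $\beta_B\notin E$ and every $\beta_A$:

- deciding whether an FPE exists is NP-complete;
- deciding whether PI terminates, or whether it converges, is PSPACE-hard;
- deciding whether VI converges is PSPACE-hard.

*Proof of a).* Copies and omissions preserve neutrality. So Theorem 1 applies, and all components have Type 1.

Given an FPE of $\mathcal G_D$, we obtain one of $\mathcal G_{D\cup C}$ by solving the leader's MDP of Section 3.1. Its value is the solution of a linear program in $|\mathcal S|$ variables. The constraints can be separated by optimizing over the polytopes $X(b)$, so this program is solvable in polynomial time [11]. There are at most $|\mathcal S|$ steps, and $|\mathcal S|$ is fixed. □

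The rest of this section proves b).

### 4.1 One state evaluates a circuit

Take a profile with a follower loop at $s$, witnessed by $d=Q_s^{ab'}-Q_s^{ab}$. By (2) we may assume that the profile plays $(a,b)$ at $s$. Let $E$ be the set of zeros of $\beta\,dGe_s$, and put $\kappa_i=\beta_idG_ie_s$. Formula (2) gives
$$\kappa_i=\frac{p_i'-p_i}{1-p_i}\quad\text{with }p_i,p_i'\in[0,\beta_i],\qquad\text{so}\qquad 0<1-\kappa_i\le\frac1{1-\beta_i}. \tag{4}$$
Exchanging $b$ and $b'$ if necessary, we have $\kappa:=\kappa_B\in(0,1)$.

Outside $s$ we keep only the profile's pair, with zero rewards. At $s$, all rows copy $a$. A column is *plain* if it copies $b$ and *probing* if it copies $b'$.

Subtract the constant $\beta_iP_sv_i$ from the stage game at $s$. What remains are the rewards, increased in the probing columns by
$$\eta=\beta_A\,dv_A\ \text{ for the leader},\qquad \theta=\beta_B\,dv_B\ \text{ for the follower}.$$
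If $\rho_i$ is the selected payoff of this reduced game, then
$$(Tv)_i=\beta_iPv_i+\rho_ie_s. \tag{5}$$

A *circuit* for $F:[\theta_0,\theta_1]\to[w_0,w_1]$ is a list
$$z_1=\theta-\theta_0,\qquad z_j=\max\{0,\ell_j(z_1,\dots,z_{j-1})\}\quad(2\le j\le m),\qquad F=w_0+z_m,$$
where the $\ell_j$ are rational affine maps. Any straight-line program made of affine operations, maxima and minima can be put in this form in polynomial time. Let $\delta=(1-\beta_A)/4$.

**Lemma 3.** From a circuit one can construct in polynomial time a set of rows, a plain column *accept*, and further columns called *checks*, with the following properties.

a) The leader's reward is $-1$ in the checks and lies in $[-\delta,0]$ in accept. The follower's reward is at least $w_0$ in accept, and at most $w_1+1+|\theta_0|$ everywhere.

b) For $\theta\in[\theta_0,\theta_1]$, the set $X(\text{accept})$ is nonempty and shrinks as $\theta$ grows. Every point of it that maximizes the leader's reward pays the follower $F(\theta)$. This maximum is continuous in $\theta$.

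*Proof.* Compute a bound $R$ on $z_1+\dots+z_{m-1}$ over all inputs, with polynomially many bits. The rows are the $2m$ vertices of
$$Z=\{z\ge0:\ z_1+\dots+z_{m-1}\le R,\ z_m\le w_1-w_0\}.$$
All rewards are affine in $z$, so a mixed row acts through its barycenter $z\in Z$.

The follower receives $w_0+z_m$ in accept. Check $1$ is probing and adds $-\theta_0-z_1$ to this reward. For $j\ge2$, check $j$ is plain and adds $\epsilon(\ell_j(z)-z_j)$, with $\epsilon>0$ small enough that this is at most $1$ on $Z$. Thus accept is a best response exactly when
$$z_1\ge\theta-\theta_0\qquad\text{and}\qquad z_j\ge\max\{0,\ell_j(z)\}\quad(j\ge2).$$
The true evaluation $z^*$ of the circuit satisfies these inequalities.

Let $L\ge1$ bound the absolute values of the coefficients of the $\ell_j$, and put $\lambda=1/(4L+1)$. The leader's reward in accept is $-\sum_j\lambda^jz_j$, scaled into $[-\delta,0]$.

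Take a feasible $z$ and put $u=z-z^*$. Then $u_j\ge-L\sum_{k<j}|u_k|$, and hence $u_j\ge|u_j|-2L\sum_{k<j}|u_k|$. Summing gives
$$\sum_j\lambda^ju_j\ \ge\ \Big(1-\frac{2L\lambda}{1-\lambda}\Big)\sum_j\lambda^j|u_j|\ =\ \frac12\sum_j\lambda^j|u_j| .$$
So $z^*$ is the unique optimal barycenter, and it is continuous in $\theta$. □

If $-1/4\le v_A\le0$, then $|\eta|\le1/4$, so the leader strictly prefers accept to every check. These bounds on $v_A$ are then preserved by both algorithms. Along either of them we therefore have $\rho_B=F(\theta)$, as long as $\theta\in[\theta_0,\theta_1]$.

### 4.2 Existence of an FPE

**Hardness.** Take a CNF formula in $n$ variables. For $t\in[0,1]$, put $t_1=t$ and $t_{j+1}=1-|2t_j-1|$. Give the $j$-th variable the score $t_j-1/2$, and its negation the opposite score. Let $\psi(t)$ be the minimum over clauses of the largest score in the clause.

If $\psi(t)>0$, the formula is satisfiable. Conversely, start from $t_{n+1}=1/2$ and choose each preimage $t_j$ on the side of $1/2$ prescribed by a satisfying assignment. The scores are nonzero multiples of $2^{-n-1}$, so $\psi(t_1)\ge2^{-n-1}$.

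Put $\bar x=2/(1-\beta_B)$ and define, on $[0,\bar x]$,
$$\varphi(x)=\max\Big\{0,\ \min\big\{1,\ 3-3x,\ x+\big(2^{-n-1}-\psi(\min\{4x,1\})\big)^+\big\}\Big\}.$$
Then $\varphi(\bar x)=0$, and $\varphi$ has a fixed point in $[0,1/2)$ if and only if the formula is satisfiable.

Apply Lemma 3 to $F(\theta)=\varphi(\theta/\kappa)$, from $[0,\kappa\bar x]$ to $[0,1]$. Add a probing column *exit*, with rewards $(1,-\kappa/2)$ in every row.

For $\theta\in[0,\kappa\bar x]$, exit is a best response to some mixed row if and only if $\theta\ge\kappa/2$. Indeed, accept always pays the follower at least $0$. And against the mixed row that evaluates the circuit at $\kappa\bar x$, every old column pays him at most $0$.

Consider an FPE, with reduced payoffs $\rho_A$ and $x=\rho_B$. As in (5), $v_i=\rho_iG_ie_s$, so $\theta=\kappa x$ and $\eta=\kappa_A\rho_A$. Lemma 3 a) gives $0\le x\le v_B(s)\le\bar x$. There are three possibilities for the column played.

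- If it is exit, then $x=\kappa(x-1/2)$. This gives $x<0$, which is impossible.
- If it is a check, then $v_A(s)\le-1$. The true evaluation of the circuit makes accept or exit a best response. That pair pays the leader at least $-\delta+\beta_Av_A(s)>v_A(s)$ in the stage game, which is impossible.
- So it is accept, and $|\eta|\le1/4$. The leader would strictly prefer exit if she could induce it. Hence $x<1/2$, and Lemma 3 gives $x=\varphi(x)$.

Conversely, let $x=\varphi(x)<1/2$. Play accept against the true evaluation at $\kappa x$. This pair has $\theta=\kappa x$ and $|\eta|\le1/4$, and exit cannot be induced. It is therefore an FPE.

**Membership in NP.** An FPE exists if and only if there are $v\in\mathbb R^{2|\mathcal S|}$ and columns $g(s)$ for which the following linear systems are feasible.

- For each $s$: some $f\in X(g(s))$ satisfies $q_i^{fg(s)}=v_i(s)$ for both players.
- For each $s$ and $b$: some $\nu\ge0$ satisfies $q_A^{ab}+\sum_{b'}\nu_{b'}(q_B^{ab}-q_B^{ab'})\le v_A(s)$ for all $a$.

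By duality, the second system says that no $f\in X(b)$ pays the leader more than $v_A(s)$.

The unknowns of each system are nonnegative, so a feasible system has a vertex. Guess $g$ and the constraints that define each vertex. Cramer's rule leaves polynomially many sign conditions on $v$, of polynomial degree and bit size. They are computable by interpolation. Since the number of variables is fixed, their consistency is decidable in polynomial time [21]. □

### 4.3 Policy Iteration

Encode the configurations of a polynomial-space machine by integers $0\le\xi<2^N$. Let $\Phi$ be the successor map, $0$ the initial configuration, and $\xi^*$ the accepting one. We may assume that $\xi^*$ is the only fixed point of $\Phi$. Deciding whether the orbit of $0$ reaches $\xi^*$ is PSPACE-complete.

Our circuits can perform three operations with polynomial size.

- They extract the bits of $\xi$ from any $t$ with $|t-\xi|\le1/4$, in the manner of [6]. The top bit is $2(t-2^{N-1})+3/2$ clipped to $[0,1]$. One subtracts its contribution and repeats.
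- They evaluate Boolean circuits, using $\min$ and $1-t$.
- They glue bounded functions $F_j$ given on disjoint closed rational intervals $I_j$. It suffices to clip $\max_j\{F_j(\theta)-K\operatorname{dist}(\theta,I_j)\}$ with $K$ large.

Apply Lemma 3 to a circuit from $[0,\kappa2^N]$ to $[0,2^N]$ with $F(\kappa\xi)=\Phi(\xi)$. By induction, PI gives $v_B^n=\Phi^n(0)\,G_Be_s$.

If the orbit reaches $\xi^*$, then $\theta$ becomes constant. So do both rewards, and PI terminates. Otherwise consecutive integers $\Phi^n(0)$ always differ, and PI does not converge. □

### 4.4 Value Iteration

This case is harder, because $\theta$ depends on all earlier outputs. Write $\beta=\beta_B$. Let $\tau\ge1$ be least with $dP^{\tau-1}e_s\ne0$, and put $c_k=\beta^{\tau+k}dP^{\tau+k-1}e_s$. Let $\theta^n$ and $\rho^n$ be the input and the output of the circuit at step $n$. By (5),
$$\rho^n=F(\theta^n),\qquad\theta^{n+\tau}=\sum_{k\ge0}c_k\rho^{n-k}, \tag{6}$$
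where $c_0\ne0$, $|c_k|\le\beta^k$ and $\sum_kc_k=\kappa$.

We may prescribe $\rho^0,\dots,\rho^{\tau-1}$, with $\rho^n=0$ for $n<0$. Indeed, this amounts to starting VI at some vector $(0,w)$. Adding $\beta Q_z^{ab}w-w(z)$ to every reward $r_B^{ab}(z)$ translates the iteration so that it starts at $0$. This is reward shaping [19].

Fix a rational $\mu\in(\beta,1)$ and put $C=1/(1-\beta/\mu)$. We shall repeat each configuration for $L$ steps with an amplitude that fades like $\mu^j$. The next configuration then starts at full amplitude and dominates all earlier ones. We also need a way to come to rest, and we construct it first.

**Step 1: a halting sequence.** Choose $K$ such that $|c_k|<|c_0|$ and $c_0+\dots+c_k\ne0$ for all $k\ge K/2$. Consider sequences $(\gamma_i)$ with $\gamma_i=\gamma$ for $i\ge K$. Put
$$y_j'=\sum_{i\le j}c_{j-i}\gamma_i,\qquad y'_\infty=\kappa\gamma.$$
We claim that the following linear forms in $(\gamma_0,\dots,\gamma_{K-1},\gamma)$ are all nonzero:
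$$y_j'\quad(0\le j\le\infty),\qquad\qquad y_l'-y_j'\quad(j<K,\ j<l\le\infty).$$

For $j<K$, the form $y_j'$ contains $c_0\gamma_j$. For $j\ge K$, it is nonzero at $(1,\dots,1)$.

The form $y_l'-y_j'$ contains $c_0\gamma_l$ if $l<K$, and $-c_0\gamma_j$ if $l=\infty$. In the remaining case, put $t=l-j$. If the form vanished, then $c_{k+t}=c_k$ for $0\le k\le j$. So $c_k=c_0$ at the first multiple $k$ of $t$ above $j$. But this $k$ is at least $l/2\ge K/2$, a contradiction.

These forms make up a countable compact set. Some real point avoids all their kernels, and by compactness so does a nearby rational point. Scale it until all the forms exceed $2C+4$ in absolute value. The resulting sequence depends only on $\Gamma$ and $\beta$.

**Step 2: the fading signal.** Choose $L\ge\max\{\tau,2\}$ and $\sigma$ with
$$\sigma=\frac{|c_0|\,2^{-N}}{16CL},\qquad 2C\mu^L\le\frac{\sigma|c_0|}{8L}.$$
Some $L=O(N)$ works.

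For $j=0,\dots,L-1$ in turn, choose $\alpha_j\in\{\mu^jk/L:0\le k\le L\}$ so that
$$y_j=\sum_{i\le j}c_{j-i}\alpha_i$$
is at distance at least $|c_0|\mu^j/(2L)$ from each of $0,y_0,\dots,y_{j-1}$. Each of these points excludes at most one of the $L+1$ candidates, so a choice exists. Also $|y_j|\le C\mu^j$.

Let $I_j=\{\theta:|\theta/y_j-1|\le\sigma2^N\}$, which is contained in $[-2C,2C]$. These intervals are disjoint. Indeed, if $I_i$ met $I_j$ with $i<j$, then $|y_i|\le3|y_j|$, and
$$|y_i-y_j|\le4\sigma2^NC\mu^j=\frac{|c_0|\mu^j}{4L},$$
contrary to the choice of $\alpha_j$.

**Step 3: the circuit.** On $I_j$, the circuit decodes $\xi$ from $(\theta/y_j-1)/\sigma$ and outputs
$$F(\theta)=\begin{cases}\alpha_{j+\tau}(1+\sigma\xi)&\text{if }j+\tau<L,\\ \alpha_{j+\tau-L}(1+\sigma\Phi(\xi))&\text{if }j+\tau\ge L,\ \xi\ne\xi^*,\\ \gamma_{j+\tau-L}&\text{if }j+\tau\ge L,\ \xi=\xi^*.\end{cases}$$
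On $[y_j'-1,y_j'+1]$, for $j<K$, it outputs $\gamma_{j+\tau}$. At distance at least $1$ from these $K$ intervals and from $[-2C,2C]$, it outputs $\gamma$.

We clip it to $[-W,W]$, where $W=\max\{2,\max_i|\gamma_i|\}$, and take $|\theta|\le W/(1-\beta)$ as its domain. The circuit has polynomial size. We start with $\rho^j=\alpha_j$ for $j<\tau$.

**Step 4: the orbit.** Put $\xi_p=\Phi^p(0)$. We show by induction on time that
$$\rho^{pL+j}=\alpha_j(1+\sigma\xi_p)\qquad(0\le j<L),$$
up to the end of the first block $p$ with $\xi_p=\xi^*$, if there is one.

The induction hypothesis gives $|\rho^{pL-t}|\le2\mu^{L-t}$ for all $t\ge1$. By (6),
$$\big|\theta^{pL+j+\tau}-y_j(1+\sigma\xi_p)\big|\ \le\ \sum_{t\ge1}2\beta^{j+t}\mu^{L-t}\ \le\ 2C\mu^{L+j}\ \le\ \frac{\sigma|y_j|}4 .$$
So the input lies in $I_j$ and is decoded correctly, which continues the induction.

If $\xi^*$ is never reached, $\theta^n$ visits both $I_0$ and $I_1$ infinitely often, and VI does not converge.

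If $\xi_p=\xi^*$, the outputs from time $(p+1)L$ begin with $\gamma_0,\dots,\gamma_{\tau-1}$. By the same bound $2C\mu^{L+j}\le1$ and by induction, the input at time $(p+1)L+\tau+j$ is within $1$ of $y_j'$, and the output is $\gamma_{j+\tau}$. Thus $\rho^n$ is eventually constant, so $v_B^n$ and $\theta^n$ converge. By Lemma 3 b) and (5), $v_A^n$ converges too.

This completes the proof of Theorem 3. □

## 5 Games with Two States

Let $\Gamma_2$ have a state $s$ and an absorbing state. At $s$, the follower chooses whether the game stays there with probability $0$, $1/3$, $2/3$ or $1$. The leader does not affect the transitions.

**Theorem 4.** For all rational $\beta_A,\beta_B\in(0,1)$, it is undecidable whether VI converges in a game built on $\Gamma_2$.

*Proof.* The absorbing state has zero rewards. Write $x=v_A(s)$ and $y=v_B(s)$.

**Pieces.** A *piece* $k$ consists of a closed interval $I_k$, a probability $p_k\in\{1/3,2/3\}$, and affine maps $F_k$ and $\Lambda_k$. Given finitely many pieces, create a row $(k,z)$ for each endpoint $z$ of $I_k$. Create one column per piece, with staying probability $p_k$, and two extra columns with staying probabilities $0$ and $1$.

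In row $(k,z)$ and a column with probability $p$, the follower receives $F_k(z)-p\beta_Bz$. He loses a further $1$ if the column belongs to another piece. The leader receives $-2$ in the extra columns and $\Lambda_k(z)$ in the others.

Let $\bar z$ be the mean of $z$ under a mixed row. Up to a term common to all columns, column $k$ pays the follower $p_k\beta_B(y-\bar z)$ minus the mass outside piece $k$. The extra columns pay $0$ and $\beta_B(y-\bar z)$. So column $k$ is a best response exactly when $\bar z=y$ and all the mass is on piece $k$.

Therefore
$$T(x,y)=\big(\Lambda_k(y)+\beta_Ap_kx,\ F_k(y)\big),$$
where $k$ maximizes the first coordinate among the pieces with $y\in I_k$. This is valid when $x\in[0,1]$ and that maximum is nonnegative, which will always be the case below.

**An undecidable problem.** Following Conway [5], encode a configuration of a two-counter machine as $n=2^i3^j\ell$, where the prime $\ell\ge5$ names the instruction. Let $M$ be the product of all the primes used.

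One step of the machine maps $n$ to $nu_r/w_r$, where $r=n\bmod M$ and $w_r$ divides $n$. Halting means that $r$ enters a certain set $H$. Multiply every $u_r$ by a large integer congruent to $1$ modulo $M$. This preserves the residues along the orbit and ensures $u_r>w_r$. Let $n_0$ be the initial number, with residue $r_0\notin H$.

**The program.** Put $\lambda=\beta_A/3$. We use the labels *start*, $[r]$ and $(r,k)$. Here $r$ is taken modulo $M$, and $k$ modulo a common multiple of $M$ and all the $u_r-w_r$.

Number the labels, with *start* numbered $0$. The label numbered $m$ has the interval $[2m,2m+1]$, on which we write $y=2m+t$. The pieces are the following.

| label | $p$ | $\Lambda$ | next label | next $t$ |
|---|---|---|---|---|
| start | $1/3$ | $\lambda^{n_0}$ | $(r_0,0)$ | $1$ |
| $(r,k)$, continue | $1/3$ | $0$ | $(r,k+1)$ | $\lambda^{u_r}t$ if $u_r-w_r$ divides $k+1$, else $t$ |
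| $(r,k)$, leave | $2/3$ | $-\lambda t/2$ | $[r+k]$ | $t$ |
| $[r]$, $r\notin H$ | $1/3$ | $(1-3\lambda^2/2)\,t$ | $(r,0)$ | $1$ |
| $[r]$, $r\in H$ | $1/3$ | $0$ | $[r]$ | $t$ |

At $(r,k)$, the leader compares $\lambda x$ with $2\lambda x-\lambda t/2$. She continues if $x<t/2$ and leaves if $x>t/2$.

Suppose that the iteration is at $(r,0)$ with $t=1$ and $x=\lambda^n$, where $n\equiv r \pmod M$. This is so after the first step, with $n=n_0$. Write $u,w$ for $u_r,w_r$, and put $n'=nu/w$. After continuing $k$ times,
$$x=\lambda^{n+k},\qquad t=\lambda^{u\lfloor k/(u-w)\rfloor}.$$

For $k<n'-n$ we have $uk/(u-w)<n+k$. So $x\le\lambda t<t/2$, and she continues.

At $k=n'-n$ we have $x=t=\lambda^{n'}$, and she leaves. The new label is $[n'\bmod M]$, with $x=3\lambda t/2$. If this residue is not in $H$, the next step gives $x=\lambda^{n'}$, $t=1$ and the label $(n'\bmod M,0)$. One step of the machine has been simulated.

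If the machine halts, $y$ becomes constant and $x\to0$. Otherwise $y$ moves forever between intervals at distance at least $1$. So VI converges if and only if the machine halts. □

In these games an SSSE is easy to find. Once the column at $s$ is fixed, both values and the follower's optimality conditions are linear in $f$, so one linear program per column suffices. Dynamic programming can thus be harder than the commitment problem that it was meant to simplify.

## 6 Conclusions and Further Work

Guarantees for the operator method that depend only on the transitions are now characterized. Existence and convergence are governed by the cycles of the influence graph, and optimality of the commitment by its paths. When actions may be copied or omitted, one follower loop already makes existence NP-complete and convergence PSPACE-hard, outside a finite set of discount factors.

Three questions remain open. We have not classified the exceptional discount factors, among which is the myopic case $\beta_B=0$. Theorem 4 concerns one structure and uses exact ties in the follower's payoffs, and we do not know whether undecidability holds on every structure that is not neutral. Finally, our results leave room for conditions that involve rewards and transitions together. By Theorem 1, any general convergence guarantee for surveillance games in which the attacker can wait must restrict the rewards or the discount factors.
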